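\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MC}{\textsc{Max-Cut}}

\title{Sticky Brownian Rounding with Feedback and its Application\\ to Max-Cut in Triangle-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sticky Brownian rounding turns a solution of a semidefinite program into a cut by a random walk in the cube. When edge correlations are small it keeps at most a $2/\pi$ fraction of them, however the walk is slowed down. The rest is lost to rounding error. We ask whether the walk can be driven by its own rounding error in place of fresh noise.

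We show that it can. For the standard vector solution on triangle-free graphs, this raises the fraction kept from $2/\pi\approx0.637$ to more than $0.93$. As a result, every triangle-free graph of large maximum degree $d$ has a cut containing a $\frac12+\frac{0.465}{\sqrt d}$ fraction of its edges. The best previous constant we know of is about $0.34$, and no constant above $0.5$ is possible. We assume nothing about the spectrum of the graph or about its longer cycles.
\end{abstract}

\section{Introduction}

Many algorithms for \MC{} assign a unit vector $u_i$ to each vertex and then round the vectors to signs. Goemans and Williamson~\cite{GW} round in one shot, with a random hyperplane. Abbasi-Zadeh, Bansal, Guruganesh, Nikolov, Schwartz and Singh~\cite{ABGNSS} round gradually. In their \emph{sticky Brownian rounding}, vertex $i$ follows the Brownian motion $\langle u_i,B_t\rangle$ inside $[-1,1]$, possibly slowing down near the endpoints, until it settles at one of them. Eldan and Naor~\cite{EN} found a slowdown that reproduces hyperplane rounding exactly.

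For small correlations, no slowdown does better. The output of a vertex is a fixed mean-zero function of its own Brownian path, bounded by $1$. An edge with $\langle u_i,u_j\rangle=\rho$ therefore receives correlation $W\rho+O(\rho^2)$, where $W\le2/\pi$ is the variance of the linear part of this function. The remaining variance is rounding error. It is almost uncorrelated across edges and adds nothing to the cut.

A gradual rounding, however, sees its error while there is still time to react. This suggests a question.
\begin{quote}
\emph{Can the walk be driven by its own rounding error, and how much of the loss does this recover?}
\end{quote}

Triangle-free graphs are a natural test. Let $A$ be the adjacency matrix of a $d$-regular triangle-free graph and let $M=-A/\sqrt d$. The unit vectors $u_i=(e_i+Me_i)/\sqrt2$ have inner product $-1/\sqrt d$ on every edge~\cite{CKLMST,TPM}. Their value in the semidefinite program (SDP) is $\frac12+\frac1{2\sqrt d}$ per edge, and for some graphs this is asymptotically optimal. Rounding reduces it to $\frac12+\frac1{\pi\sqrt d}$.

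\subsection{Our Results and Techniques}

We show that feedback replaces the factor $2/\pi$ by
\[
\kappa:=\frac23+\frac2\pi\Bigl(\sqrt3-\ln(2+\sqrt3)\Bigr)=0.9309\ldots
\]

\begin{theorem}\label{thm:cut}
Every triangle-free graph with $m$ edges and maximum degree at most $d$ has a cut with at least
\[
\Bigl(\frac12+\frac{\kappa/2-o_d(1)}{\sqrt d}\Bigr)m
\]
edges. Here $\kappa/2=0.4654\ldots$, and $o_d(1)$ depends only on $d$.
\end{theorem}

The constant is within $7\%$ of the best possible, by the eigenvalue bound applied to a known family of graphs. Table~\ref{tab} compares it with earlier constants.

\begin{observation}\label{obs:upper}
For each $d=4^t-1$ there is a $d$-regular triangle-free graph in which every cut contains at most a $\frac12+\frac{1+\sqrt{d+1}}{2d}$ fraction of the edges.
\end{observation}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|}
\hline
Method & $c$\\
\hline
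Shearer~\cite{Shearer} & $0.177$\\
Threshold rule~\cite{HRSS} & $0.281$\\
Depth-one QAOA~\cite{WHJR} & $0.303$\\
Hyperplane rounding~\cite{CKLMST,TPM}, or Brownian rounding with the best slowdown & $0.318$\\
Threshold rule with an optimized threshold~\cite{HRSS,Hastings} & $\approx0.34$\\
\textbf{Brownian rounding with feedback} & $\mathbf{0.465}$\\
\hline
Upper bound (Observation~\ref{obs:upper}) & $0.5$\\
\hline
\end{tabular}
\caption{Guaranteed cut fraction $\frac12+\frac{c}{\sqrt d}$ in $d$-regular triangle-free graphs, for large $d$.}\label{tab}
\end{table}

\paragraph{Extensions.}
The proof allows signs on the edges, and it tolerates $o(\sqrt d)$ triangles per edge.

\begin{theorem}\label{thm:signed}
For every $\eps>0$ there is $\eta>0$ with the following property. Let $G=(V,E)$ have $n$ vertices, $m$ edges and maximum degree at most $d$, where $d\ge1/\eta$. Given signs $s_{ij}\in\{\pm1\}$, let $H(x)=\sum_{ij\in E}s_{ij}x_ix_j$ for $x\in\{\pm1\}^V$.
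\begin{enumerate}
\item[(a)] If $G$ has at most $\eta nd^{3/2}$ triangles, then $\max_xH(x)\ge\kappa m/\sqrt d-\eps n\sqrt d$.
\item[(b)] With no assumption on triangles, $\max_x|H(x)|\ge\kappa m/\sqrt d-\eps n\sqrt d$.
\end{enumerate}
\end{theorem}

For example, $G=K_{n,n}$ is the Gale--Berlekamp switching game. Part (a) shows that every $n\times n$ sign matrix $S$ has $\max_{x,y}x^\top Sy\ge(\kappa-o(1))n^{3/2}$. The classical constant there is $\sqrt{2/\pi}\approx0.798$~\cite{BS}, and Hadamard matrices rule out any constant above $1$.

We do not determine the optimal constant in Theorem~\ref{thm:cut}. One step of the proof uses compactness, so we also obtain no rate for the term $o_d(1)$.

\subsection{Overview}

\subsubsection{The Feedback Algorithm}
Each vertex runs the Eldan--Naor diffusion in discrete time. Step $t$ is driven by a mixture of private noise and a vector $Mw^t$, where $w^t$ has identity covariance. We split the resulting move as
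\[
X^t-X^{t-1}=b_tMw^t+r^t,
\]
choosing the scalar $b_t$ so that the error $r^t$ is uncorrelated with $Mw^t$. Suppose for now that $r^t$ has covariance $\sigma_t^2I$. We then drive the next step with $w^{t+1}=r^t/\sigma_t$, and the final point is
\[
X=\sum_t(b_tM+\sigma_{t-1}I)\,w^t .
\]
If the $w^t$ are uncorrelated, then $\E X^\top MX$ involves only $\tr M$, $\tr M^2$ and $\tr M^3$. In a regular triangle-free graph these are $0$, $n$ and $0$. The value is then $2n\sum_tb_t\sigma_{t-1}$, and the best mixture makes it tend to $\kappa n$.

\subsubsection{Overview of the Analysis}
Three problems must be solved to make this calculation valid for every graph.

First, two vertices with many common neighbors make correlated errors. Feeding these back would bring in $5$-cycles, which can hurt. We therefore whiten the error, multiplying it by the inverse square root of its covariance. Lemma~\ref{lem:whiten} shows that whitening never reduces the gain. It uses the fact that the rounding is an odd function.

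Second, each vertex must see the recycled error as fresh Gaussian noise. Section~\ref{sec:wick} proves this for any matrix with small entries and bounded operator norm.

Third, $M$ can have norm $\sqrt d$. In Section~\ref{sec:graphs} we show that, unless a large cut exists already, we can delete a few vertices and approximate $M$ by a bounded matrix that still has small entries.

\subsection{Related Work}
Shearer~\cite{Shearer} proved that a triangle-free graph with degrees $d_v$ has a cut of size at least
\begin{equation}\label{eq:shearer}
\frac m2+\frac1{8\sqrt2}\sum_v\sqrt{d_v}.
\end{equation}
The constant for regular graphs later became a benchmark for local and quantum algorithms~\cite{HRSS,WHJR,Hastings}.

Our recursion is a form of approximate message passing. Building a martingale from successive iterates is Montanari's idea~\cite{Mon}. El Alaoui, Montanari and Sellke~\cite{EMS} used it to reach the Parisi constant $0.763\ldots$ on regular graphs of large girth, under a hypothesis that has since been verified~\cite{Lop,Chen}. By Observation~\ref{obs:upper}, their bound is false for triangle-free graphs.

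Subtracting the linear part before iterating comes from orthogonal message passing~\cite{MP}. Universality theorems for such iterations~\cite{DLS,WZF} also proceed by polynomial approximation. They need delocalization hypotheses that graphs with large common neighborhoods violate. Our Lemma~\ref{lem:flat} is a bound of the type proved by Mingo and Speicher~\cite{MS}, and deducing normality from small contractions goes back to Nualart and Peccati~\cite{NP}. Deleting vertices according to an SDP dual is a one-sided version of the Grothendieck--Pietsch argument in~\cite{LLV}. The new ingredients are the whitening step and the reduction of arbitrary graphs to the bounded case.

\section{Brownian Rounding with Feedback}\label{sec:alg}

Throughout, vectors and matrices are members of sequences, and their dimension $n$ varies along the sequence. The symbols $O(1)$ and $o(1)$ refer to the sequence. For an $n\times n$ matrix, let $\tau(A)=\frac1n\tr A$ and $\|A\|_p=\tau(|A|^p)^{1/p}$, and let $\|A\|$ be the operator norm. We write $A\approx B$ if $\|A-B\|_1=o(1)$, and $A\circ B$ for the entrywise product. A matrix is
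\begin{itemize}
\item \emph{bounded} if $\|A\|=O(1)$;
\item \emph{diffuse} if it is bounded and $\max_{i,j}|A_{ij}|=o(1)$;
\item \emph{local} if the largest $\ell_1$ norm of a row or column is $O(1)$.
\end{itemize}
Local matrices are bounded and form an algebra. The product of a diffuse and a local matrix is diffuse.

\subsection{The Rounding Algorithm}

\paragraph{The motion of one vertex.}
Fix a number of steps $T$, and let $h=1/(T+1)$ and $a=\sqrt{2h/\pi}$. For independent standard Gaussians $y_1,\dots,y_{T+1}$ and $0\le t\le T$, define
\[
F_t(y_1,\dots,y_t)=\E\bigl[\operatorname{sign}(y_1+\dots+y_{T+1})\mid y_1,\dots,y_t\bigr]
=2\Phi\Bigl(\frac{y_1+\dots+y_t}{\sqrt{T+1-t}}\Bigr)-1,
\]
where $\Phi$ is the Gaussian distribution function. This is the slowed-down sticky Brownian motion of~\cite{EN}, observed at finitely many times. Each $F_t$ is odd and Lipschitz, and $\E F_t^2=\frac2\pi\arcsin(th)$. Put
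\[
g_t=F_t-F_{t-1}-ay_t,
\]
and let $\hat g_t(\alpha)$ be its coefficients in the orthonormal Hermite basis $\mathrm{He}_\alpha/\sqrt{\alpha!}$. The difference $F_t-F_{t-1}$ consists of the Hermite terms of the sign function whose last variable is $y_t$, and its linear term is $ay_t$. Hence
\begin{equation}\label{eq:hermite}
\hat g_t(\alpha)=0\ \text{ unless $|\alpha|\ge3$ is odd},\qquad
\hat g_s(\alpha)\hat g_t(\alpha)=0\ \text{ for $s\ne t$}.
\end{equation}
Finally, define
\[
\lambda(z)=\min\bigl\{1,(4-4z^2)^{-1/4}\bigr\},\qquad
\lambda_t=(1-h)\lambda(th),\qquad
\sigma_t^2=\E g_t^2+a^2(1-\lambda_t^2).
\]

\paragraph{The matrices.}
The input is a symmetric matrix $N$ whose rows have Euclidean norm at most $1$. Let $\Sigma$ be $N^2$ with its diagonal replaced by ones. Let $D_t$ be diagonal with entries $(1-\lambda_t^2(N^2)_{ii})^{1/2}$, and define
\begin{align}
\Sigma_t&=\lambda_t^2N^2+D_t^2=\lambda_t^2\Sigma+(1-\lambda_t^2)I,\notag\\
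\Sigma^{(\alpha)}&=\Sigma_1^{\circ\alpha_1}\circ\dots\circ\Sigma_T^{\circ\alpha_T},\notag\\
C_t&=\sum_\alpha\hat g_t(\alpha)^2\,\Sigma^{(\alpha)}+a^2D_t^2.\label{eq:C}
\end{align}
The matrices $\Sigma$, $\Sigma_t$ and $\Sigma^{(\alpha)}$ are correlation matrices: they are positive semidefinite with unit diagonal. Also $C_t\succeq a^2(1-\lambda_t^2)I\succ0$. To compute $C_t$, one can use $C_t=V_t-V_{t-1}-a^2\lambda_t^2N^2$, where $V_t=\frac2\pi\arcsin[h(\Sigma_1+\dots+\Sigma_t)]$ entrywise.

\paragraph{The walk.}
Let $\xi^0,\dots,\xi^T$ be independent standard Gaussian vectors in $\R^n$. Start with $X^0=0$ and $w^1=\xi^0$. For $t=1,\dots,T$, set
\begin{align*}
y^t&=\lambda_tNw^t+D_t\xi^t &&\text{(drive)},\\
X^t&=F_t(y^1,\dots,y^t) &&\text{(move, coordinate by coordinate)},\\
r^t&=X^t-X^{t-1}-a\lambda_tNw^t &&\text{(measure the error)},\\
w^{t+1}&=C_t^{-1/2}r^t &&\text{(whiten it)}.
\end{align*}
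The output is the last position, which we call $X\in[-1,1]^n$. Note that
\begin{equation}\label{eq:r}
r^t=g_t(y^1,\dots,y^t)+aD_t\xi^t .
\end{equation}

\subsection{Analysis of the Algorithm}

Let $\kappa_T=2a\sum_{t=1}^{T-1}\lambda_{t+1}\sigma_t$.

\begin{theorem}\label{thm:round}
We have $\liminf_{T\to\infty}\kappa_T\ge\kappa$. If $T$ is fixed and the input $N$ is diffuse, then there is a bounded matrix $Q$ with $\|\E XX^\top-Q\|_2=o(1)$ such that
\[
\tau(NQ)\ge\kappa_T\,\tau(N^2)+\min\{\tau(N^3),0\}-o(1),
\qquad
\|Q\|_{3/2}\le4(T+1)\bigl(1+\|N\|_3^2\bigr).
\]
\end{theorem}

The proof rests on three lemmas. The second is proved in Section~\ref{sec:wick}.

\begin{lemma}\label{lem:local}
If $N$ is diffuse, then $C_t$ is local, $C_t^{-1/2}$ is bounded, and $NC_t^{-1/2}$ is diffuse.
\end{lemma}
\begin{proof}
For $|\alpha|\ge2$ we have $\sum_j|\Sigma^{(\alpha)}_{ij}|\le\sum_j\Sigma_{ij}^2\le\|\Sigma\|^2$, so $C_t$ is local. Its spectrum thus lies in a fixed compact subinterval of $(0,\infty)$. Let $p$ be a polynomial within $\eta$ of $z^{-1/2}$ on that interval. Then $Np(C_t)$ is diffuse, and it differs from $NC_t^{-1/2}$ by $O(\eta)$ in operator norm, hence in every entry. Let $\eta\to0$.
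\end{proof}

\begin{lemma}[Decorrelation]\label{lem:white}
If $N$ is diffuse, then $\E\,w^s(w^t)^\top\approx\mathbf 1_{s=t}\,I$ for all $1\le s,t\le T+1$.
\end{lemma}

\begin{lemma}[Whitening loses nothing]\label{lem:whiten}
For every input $N$, we have $\tr(N^2C_t^{1/2})\ge\sigma_t\tr(N^2)$.
\end{lemma}
\begin{proof}
The function $\ell(A)=\tr(N^2A^{1/2})$ is monotone and concave on positive semidefinite matrices, because the square root is operator monotone and operator concave. Each $\Sigma^{(\alpha)}$ is a convex combination of $I$ and $\Sigma^{\circ|\alpha|}$. So by \eqref{eq:hermite} and \eqref{eq:C}, the matrix $C_t/\sigma_t^2$ dominates a convex combination of $I$ and the matrices $\Sigma^{\circ(2k+1)}$, $k\ge1$. Since $\ell(I)=\tr N^2$, it suffices to show that $\ell(\Sigma^{\circ(2k+1)})\ge\tr N^2$.

Let $\Psi(A)=\Sigma^{\circ k}\circ A$. This map preserves positive semidefiniteness, fixes diagonal matrices, and is self-adjoint for the trace inner product. Let $Y=\Psi(\Sigma)$. Then $Y$ is a correlation matrix and $\Sigma^{\circ(2k+1)}=\Psi(Y)$.

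Kadison's inequality~\cite{Bhatia} states that $\Psi(A)^2\preceq\Psi(A^2)$ for a unital positive map $\Psi$ and self-adjoint $A$. Taking $A=Y^{1/2}$, and then square roots, gives $\Psi(Y^{1/2})\preceq\Psi(Y)^{1/2}$. Write $N^2=\Sigma-\Delta$, where $\Delta$ is diagonal and nonnegative. Then
\[
\ell(\Psi(Y))\ge\tr\bigl(N^2\Psi(Y^{1/2})\bigr)=\tr\bigl((Y-\Delta)Y^{1/2}\bigr)
=\sum_i\Bigl((Y^{3/2})_{ii}-\Delta_{ii}(Y^{1/2})_{ii}\Bigr).
\]
Since $Y_{ii}=1$, Jensen's inequality gives $(Y^{3/2})_{ii}\ge1\ge(Y^{1/2})_{ii}$. The sum is therefore at least $n-\tr\Delta=\tr N^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
By construction, $X^t-X^{t-1}=a\lambda_tNw^t+C_t^{1/2}w^{t+1}$. With the conventions $C_0=0$ and $\lambda_{T+1}=0$, this gives
\[
X=\sum_{t=1}^{T+1}B_tw^t,\qquad B_t=a\lambda_tN+C_{t-1}^{1/2}.
\]
The $B_t$ are symmetric and bounded. By Lemma~\ref{lem:white}, $\E XX^\top\approx Q:=\sum_tB_t^2$.

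The vector $X$ is an odd, $O(1)$-Lipschitz function of $(\xi^0,\dots,\xi^T)$. The Gaussian Poincar\'e inequality thus gives $\|\E XX^\top\|=O(1)$. Since $\|A\|_2^2\le\|A\|\,\|A\|_1$, we get $\|\E XX^\top-Q\|_2=o(1)$.

Next,
\[
\tau(NB_t^2)=a^2\lambda_t^2\,\tau(N^3)+2a\lambda_t\,\tau(N^2C_{t-1}^{1/2})+\tau(NC_{t-1}).
\]
The last term is $o(1)$, because $NC_{t-1}$ is diffuse. Summing over $t$, and using Lemma~\ref{lem:whiten} and $\sum_ta^2\lambda_t^2\le1$, proves the bound on $\tau(NQ)$.

Entrywise multiplication by a correlation matrix does not increase any norm $\|\cdot\|_p$. Hence $\|\Sigma^{(\alpha)}\|_{3/2}\le1+\|N\|_3^2$ for $\alpha\neq0$, and $\|C_t\|_{3/2}\le2+\|N\|_3^2$. It follows that
\[
\|B_t^2\|_{3/2}=\|B_t\|_3^2\le2\|N\|_3^2+2\|C_{t-1}\|_{3/2}\le4(1+\|N\|_3^2),
\]
which bounds $\|Q\|_{3/2}$.

Finally, $\sigma_t^2/a^2=h^{-1}\bigl(\arcsin(th)-\arcsin(th-h)\bigr)-\lambda_t^2$ and $2a^2=4h/\pi$. By Fatou's lemma,
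\[
\liminf_{T\to\infty}\kappa_T\ge\frac4\pi\int_0^1\lambda(z)\sqrt{(1-z^2)^{-1/2}-\lambda(z)^2}\;dz.
\]
For $z\le\sqrt3/2$ the integrand is $\frac12(1-z^2)^{-1/2}$, and this range contributes $\frac23$. For larger $z$ we have $\lambda(z)=1$. Substituting $c=\sqrt{1-z^2}$ shows that this range contributes
\[
\frac4\pi\int_0^{1/2}\sqrt{\frac c{1+c}}\;dc=\frac2\pi\Bigl(\sqrt3-\ln(2+\sqrt3)\Bigr).\qedhere
\]
\end{proof}

\section{Decorrelation via Wick Products}\label{sec:wick}

In this section we prove Lemma~\ref{lem:white}. We first describe a class of random vectors that look Gaussian at each vertex. We then show that the walk stays in this class.

\subsection{Polynomial Fields}

Regard $\xi=(\xi^0,\dots,\xi^T)$ as one standard Gaussian vector in $\mathcal H=\R^{(T+1)n}$. For a tensor $f\in\mathcal H^{\otimes q}$, let $|f|$ be its Euclidean norm and $J(f)$ its Wick polynomial, or multiple Wiener integral. We call the $q$ tensor positions \emph{slots}. The Wick product is defined by $J(f)\diamond J(f')=J(f\otimes f')$ and bilinearity, and we apply it to random vectors coordinate by coordinate. We use three standard facts~\cite{Janson}.
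\begin{itemize}
\item $\E J(f)J(f')$ is the sum of the full contractions of $f$ with $f'$, over all bijections between their slots. In particular it vanishes if the orders differ.
\item $J(f)J(f')$ is the sum of the Wick polynomials of the contractions of $f$ with $f'$, over all partial matchings between their slots.
\item On polynomials of bounded degree in $\xi$, all $L^p$ norms with $p<\infty$ are equivalent, with constants independent of the dimension.
\end{itemize}

A \emph{flattening} of a tensor is the matrix obtained by splitting its slots into two nonempty sets, which index the rows and the columns. A \emph{kernel} is a family $f=(f_i)_{i\le n}$ of tensors of one fixed order $q\ge1$. It is \emph{bounded} if every flattening of $\sum_ie_i\otimes f_i$ has operator norm $O(1)$. This implies $\max_i|f_i|=O(1)$. It is \emph{tame} if, in addition, every flattening of every $f_i$ has operator norm $o(1)$, uniformly in $i$. For $q=1$ this extra condition is vacuous.

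A \emph{polynomial field} is a sum of a fixed number of random vectors $(J(f_i))_{i\le n}$ with tame kernels. For example, $A\xi^t$ is a polynomial field when $A$ is bounded. Multiplication by a bounded diagonal matrix preserves polynomial fields.

\begin{lemma}\label{lem:flat}
Let $f^1,\dots,f^k$ be bounded kernels, where $k\ge2$. For $c\in\R^n$, every flattening of $\sum_jc_j\,f^1_j\otimes\dots\otimes f^k_j$ has operator norm $O(\max_j|c_j|)$.
\end{lemma}
\begin{proof}
The flattening equals $\sum_jc_jA_j^1\otimes\dots\otimes A_j^k$. Here $A_j^p$ is $f_j^p$ arranged as a matrix, possibly with a single row or column, and $\|A^p_j\|\le|f^p_j|=O(1)$.

Since $k\ge2$, we can relabel so that $f^1$ has a row slot and $f^2$ has a column slot. Placing the matrices $A^1_j$ side by side gives a flattening of $\sum_je_j\otimes f^1_j$. Hence $\|\sum_jA_j^1(A_j^1)^\top\|=O(1)$. Stacking the $A^2_j$ vertically likewise gives $\|\sum_j(A_j^2)^\top A_j^2\|=O(1)$.

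Factor the $j$th summand as $P_jS_jR_j$, where $P_j$ acts as $A_j^1$ on the first tensor factor, $R_j$ acts as $A_j^2$ on the second, and $\|S_j\|=O(|c_j|)$. The lemma follows from
\[
\Bigl\|\sum_jP_jS_jR_j\Bigr\|\le\Bigl\|\sum_jP_jP_j^\top\Bigr\|^{1/2}\max_j\|S_j\|\;\Bigl\|\sum_jR_j^\top R_j\Bigr\|^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:wick}
Let $y^1,\dots,y^k$ and $z^1,\dots,z^l$ be polynomial fields.
\begin{enumerate}
\item[(a)] If $k\ge2$ and $A$ is diffuse, then $A(y^1\diamond\dots\diamond y^k)$ is a polynomial field.
\item[(b)] If $k,l\ge2$, then
\[
\E\,(y^1\diamond\dots\diamond y^k)(z^1\diamond\dots\diamond z^l)^\top\approx
\sum_\pi\bigl(\E\,y^1(z^{\pi(1)})^\top\bigr)\circ\dots\circ\bigl(\E\,y^k(z^{\pi(k)})^\top\bigr),
\]
where $\pi$ ranges over the bijections $[k]\to[l]$.
\item[(c)] Suppose that $y_i=(y_i^1,\dots,y_i^k)$ has identity covariance for every $i$. Then $\mathrm{He}_\alpha(y_i)-y_i^{\diamond\alpha}\to0$ in $L^2$ for each $\alpha$. Moreover $y_i$ converges to a standard Gaussian, in distribution and in all moments. Both statements hold uniformly in $i$.
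\end{enumerate}
\end{lemma}
\begin{proof}
In (a) and (b), multilinearity lets us assume that each field has a single tame kernel. Let $f^p$ be the kernel of $y^p$, and let $u_i=f_i^1\otimes\dots\otimes f_i^k$.

(a) The new kernel is $(\sum_jA_{ij}u_j)_i$. By Lemma~\ref{lem:flat}, the flattenings of its members have norm $o(1)$. It is bounded because $\sum_ie_i\otimes\sum_jA_{ij}u_j=\sum_jAe_j\otimes u_j$, and Lemma~\ref{lem:flat} applies with the additional bounded kernel $(Ae_j)_j$.

(b) The $(i,j)$ entry on the left is a sum over bijections between slots. On each side, the slots are partitioned into blocks, one for each factor. The bijections that map blocks onto blocks give exactly the right-hand side.

Fix any other bijection and use it to identify the two sets of slots. Its contribution is $\langle u_i,u'_j\rangle$, where $u'_j$ is the tensor product of the kernels of $z^1,\dots,z^l$ at $j$. The two partitions differ. So, after possibly exchanging the roles of $y$ and $z$, some block $S$ of $u_i$ meets a block of $u'_j$ without containing it.

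Flatten along $S$. Then $u_i$ has rank one, and each $u'_j$ has operator norm $o(1)$ by tameness. Given $\eta>0$, any unit vector $c\in\R^n$ is the sum of a vector with entries at most $\eta$ in absolute value and a vector of $\ell_1$ norm at most $1/\eta$. Apply Lemma~\ref{lem:flat} to the first part and the triangle inequality to the second. This gives
\[
\Bigl|\sum_jc_j\langle u_i,u_j'\rangle\Bigr|\le|u_i|\cdot\Bigl\|\sum_jc_ju'_j\Bigr\|\le O(\eta)+o(1)/\eta .
\]
So the rows of the matrix $(\langle u_i,u'_j\rangle)_{i,j}$ have Euclidean norm $o(1)$, uniformly. This matrix is therefore $\approx0$.

(c) For any polynomial fields $z^0,\dots,z^l$, we claim that
\begin{equation}\label{eq:rec}
z^0_i\cdot(z^1_i\diamond\dots\diamond z^l_i)=z_i^0\diamond z^1_i\diamond\dots\diamond z^l_i
+\sum_{p=1}^l\E[z_i^0z_i^p]\;\mathop{\diamond}_{q\ne0,p}z^q_i+o(1)
\end{equation}
in $L^2$, uniformly in $i$. Assume again single kernels $f^0,\dots,f^l$, and expand the product over partial matchings. The empty matching gives the first term. The matchings that pair all slots of $f^0_i$ with all slots of one $f^p_i$ give the sum.

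In any other matching, choose $p\ge1$ such that $f_i^p$ has a matched slot. The pairs between $f_i^0$ and $f_i^p$ use a proper nonempty subset of the slots of at least one of these tensors. By tameness, contracting these pairs leaves a tensor of Euclidean norm $o(1)$. Contracting with the other factors multiplies the norm by $O(1)$. This proves \eqref{eq:rec}.

For identity covariance, \eqref{eq:rec} is the recurrence of the Hermite polynomials, up to the error term. The first statement follows by induction on $|\alpha|$. The errors have bounded degree, so they remain $o(1)$ when multiplied by $y_i^p$. Taking expectations gives $\E\,\mathrm{He}_\alpha(y_i)\to0$ for $\alpha\ne0$, and the second statement follows by the method of moments.
\end{proof}

\subsection{From Polynomials to the Walk}

For a random vector $y\in\R^n$, let $\|y\|_*^2=\frac1n\E|y|^2$. Note that $\|\E yz^\top\|_1\le\|y\|_*\|z\|_*$. Call $y$ a \emph{field} if for every $\eta>0$ there is a polynomial field $\tilde y$ with $\limsup\|y-\tilde y\|_*\le\eta$. Fields form a vector space.

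\begin{lemma}\label{lem:lip}
Let $y^1,\dots,y^t$ be fields, where $t\le T$. Suppose that $\E y^s(y^s)^\top\approx\Sigma_s$ for bounded correlation matrices $\Sigma_s$, and that for $s\ne u$ we have $\E y^s(y^u)^\top\approx A_{su}$ with $A_{su}$ diffuse. Let $g,g':\R^t\to\R$ be Lipschitz, with no Hermite terms of degree $0$ or $1$. Write $g(y)=(g(y_i^1,\dots,y_i^t))_{i\le n}$. Then
\begin{enumerate}
\item[(a)] $Ag(y)$ is a field whenever $A$ is diffuse;
\item[(b)] $\E\,g(y)(\xi^s)^\top\approx0$ for every $s$;
\item[(c)] $\E\,g(y)g'(y)^\top\approx\sum_\alpha\hat g(\alpha)\hat g'(\alpha)\,\Sigma^{(\alpha)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose polynomial fields $\tilde y^s$ within $\eta$ of $y^s$. We first arrange that the covariance matrix $G_i$ of $\tilde y_i\in\R^t$ is the identity for every $i$.

The hypotheses give $\frac1n\sum_i\|G_i-I\|=O(\eta)+o(1)$. Where $\|G_i-I\|\le\sqrt\eta$, replace $\tilde y_i$ by $G_i^{-1/2}\tilde y_i$. At the other indices, replace it by $(\xi_i^1,\dots,\xi_i^t)$. Both the number of these indices and the sum of $\tr G_i$ over them are $O(\sqrt\eta\,n)$. The new vectors are polynomial fields within $O(\eta^{1/4})$ of the $y^s$. After renaming $\eta$, we may assume that $G_i=I$ for all $i$.

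Let $g_{\le k}$ be the Hermite expansion of $g$ up to degree $k$, and let
\[
P=\sum_{2\le|\alpha|\le k}\hat g(\alpha)\,\tilde y^{\diamond\alpha}/\sqrt{\alpha!}.
\]
Define $P'$ from $g'$ in the same way. Compare $g(y)$ with $g(\tilde y)$, then with $g_{\le k}(\tilde y)$, and then with $P$. The Lipschitz property and Lemma~\ref{lem:wick}(c) give
\begin{equation}\label{eq:approx}
\limsup\|g(y)-P\|_*\le O(\eta)+\Bigl(\sum_{|\alpha|>k}\hat g(\alpha)^2\Bigr)^{1/2}.
\end{equation}
The right-hand side can be made arbitrarily small. Part (a) now follows from Lemma~\ref{lem:wick}(a). Part (b) follows because all kernels of $P$ have order at least $2$.

For (c), Lemma~\ref{lem:wick}(b) expresses $\E PP'^\top$ through entrywise products of at least two of the matrices $\E\tilde y^s(\tilde y^u)^\top$. We replace these factors, one at a time, by $\Sigma_s$ or $A_{su}$. Recall that $\|A\circ B\|_1\le\gamma\|B\|_1$ if $A_{ij}=\langle v_i,v'_j\rangle$ with all $|v_i||v'_j|\le\gamma$. Every old or new factor has such a representation with $\gamma=O(1)$. So the replacements cost $O_k(\eta)+o(1)$ in $\|\cdot\|_1$.

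A product containing some $A_{su}$ is $o(1)$ in $\|\cdot\|_2$. Indeed, that factor has entries $o(1)$, a second factor is $O(1)$ in $\|\cdot\|_2$, and any others have entries $O(1)$. The remaining products pair $\tilde y^{\diamond\alpha}$ with itself. There are $\alpha!$ of them for each $\alpha$, all equal to $\Sigma^{(\alpha)}$. Thus $\E PP'^\top$ is within $O_k(\eta)+o(1)$ of $\sum_{|\alpha|\le k}\hat g(\alpha)\hat g'(\alpha)\Sigma^{(\alpha)}$. Use \eqref{eq:approx} and $\|\Sigma^{(\alpha)}\|_1=1$, and let first $\eta\to0$ and then $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:white}]
We show by induction on $t$ that, for all $1\le s,u\le t$ and $1\le v\le T$,
\begin{equation}\label{eq:ind}
Nw^s\text{ is a field},\qquad
\E\,w^s(w^u)^\top\approx\mathbf 1_{s=u}\,I,\qquad
\E\,w^s(\xi^v)^\top\approx\mathbf 1_{s=v+1}\;aC_v^{-1/2}D_v .
\end{equation}
This holds for $t=1$, since $w^1=\xi^0$. Assume it holds for some $t\le T$. Then $y^1,\dots,y^t$ are fields, and for $u\le s\le t$,
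\[
\E\,y^s(y^u)^\top\approx
\begin{cases}
\lambda_s^2N^2+D_s^2=\Sigma_s&\text{if }s=u,\\
a\lambda_s\,NC_u^{-1/2}D_u^2&\text{if }s=u+1,\\
0&\text{otherwise.}
\end{cases}
\]
The middle matrix is diffuse by Lemma~\ref{lem:local}, so Lemma~\ref{lem:lip} applies to $g_1,\dots,g_t$.

By \eqref{eq:r} and part (a), $Nw^{t+1}=NC_t^{-1/2}r^t$ is a field. By parts (b) and (c), together with \eqref{eq:hermite} and \eqref{eq:C},
\[
\E\,r^t(\xi^v)^\top\approx\mathbf 1_{v=t}\,aD_t\quad(0\le v\le T),\qquad
\E\,r^t(r^s)^\top\approx\mathbf 1_{s=t}\,C_t\quad(1\le s\le t).
\]
Multiplying by the bounded matrices $C_t^{-1/2}$ and $C_s^{-1/2}$ gives \eqref{eq:ind} for $t+1$.
\end{proof}

\section{\MC{} in Triangle-Free Graphs via Spectral Truncation}\label{sec:graphs}

\subsection{Reduction to a Diffuse Matrix}

Consider a sequence of signed graphs of maximum degree at most $d$, where $d\to\infty$. Let $M_{ij}=s_{ij}/\sqrt d$ on edges and $M_{ij}=0$ elsewhere. The rows of $M$ have norm at most $1$, and
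\[
H(x)=\tfrac{\sqrt d}2\,x^\top Mx,\qquad \tr M^2=2m/d.
\]
Since $M$ has zero diagonal, the extreme values of $x^\top Mx$ on $[-1,1]^n$ are attained on $\{\pm1\}^n$. In particular, deleting vertices increases neither $\max_xx^\top Mx$ nor $\max_x|x^\top Mx|$.

For $\Lambda>0$, let $M_\Lambda$ be obtained from $M$ by setting the eigenvalues outside $[-\Lambda,\Lambda]$ to zero. If $\|M\|_3\le K$, then
\begin{equation}\label{eq:tail}
\|M-M_\Lambda\|_2^2\le K^3/\Lambda .
\end{equation}
We need two lemmas, both proved in Appendix~\ref{app}. The first removes large positive eigenvalues. The second is needed because truncating the spectrum can create large entries.

\begin{lemma}\label{lem:spec}
Suppose that $x^\top Mx\le n$ for all $x\in\{\pm1\}^n$, and fix $\beta>0$. One can delete at most $(\beta+o(1))n$ vertices so that the eigenvalues $\mu$ of the remaining matrix satisfy $\sum_{\mu>4/\beta}\mu^3=o(n)$. The bound persists under further deletions.
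\end{lemma}

\begin{lemma}\label{lem:driver}
Suppose that $\|M\|_3\le K$ for a constant $K$, and fix $\theta>0$. Along a subsequence, there are numbers $\Lambda\to\infty$ and a diffuse symmetric matrix $N$, with rows of norm at most $1$, such that $\|N-M_\Lambda\|_3\le\theta$.
\end{lemma}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:signed}]
Suppose that (a) fails for some $\eps$. Then there is a sequence with $d\to\infty$ and $o(nd^{3/2})$ triangles for which
\[
\max_xx^\top Mx\le\kappa\tr M^2-2\eps n\le n.
\]
If (b) fails, there is a sequence with $d\to\infty$ for which this holds for both $M$ and $-M$. In either case $\eps<1/2$, since the maximum is nonnegative.

Apply Lemma~\ref{lem:spec} with $\beta=\eps/8$ to $M$, and in case (b) also to $-M$. This deletes at most $(\eps/4+o(1))n$ vertices, and each deletion lowers $\tr M^2$ by at most $2$. Writing $M$ and $n$ for what remains, we have
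\begin{equation}\label{eq:counter}
\tfrac1n\max_xx^\top Mx\le\kappa\,\tau(M^2)-\eps ,
\end{equation}
and in case (b) the same for $-M$. The cubes of the positive eigenvalues sum to at most $(4/\beta)\tr M^2+o(n)$. We claim that, for a constant $K=K(\eps)$,
\begin{equation}\label{eq:third}
\|M\|_3\le K,\qquad\text{and}\qquad\tau(M_\Lambda^3)\ge-o(1)\ \text{ whenever }\Lambda\to\infty .
\end{equation}
In case (a), the triangle count gives $\tau(M^3)=o(1)$, so the cubes of the negative eigenvalues are bounded in the same way. In case (b), they are bounded by symmetry, and we replace $M$ by $-M$ if necessary to make $\tau(M^3)\ge0$. In both cases, removing the eigenvalues above $\Lambda$ lowers $\tau(M^3)$ by $o(1)$, while removing those below $-\Lambda$ can only raise it. This proves \eqref{eq:third}.

Fix $T$ with $\kappa_T\ge\kappa-\eps/2$. Let $\theta\in(0,1)$, and take $N$ and $\Lambda$ from Lemma~\ref{lem:driver}. By \eqref{eq:tail}, \eqref{eq:third} and H\"older's inequality,
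\[
\|N\|_3\le K+1,\qquad
\tau(N^2)\ge\tau(M^2)-2\theta-o(1),\qquad
\tau(N^3)\ge-3(K+1)^2\theta-o(1).
\]
Run the feedback rounding on $N$, and let $Q$ be as in Theorem~\ref{thm:round}. Since $\|M\|_2\le1$, $\|M-M_\Lambda\|_2=o(1)$ and $Q$ is bounded,
\begin{align*}
\tfrac1n\E X^\top MX&=\tau(MQ)+o(1)=\tau(M_\Lambda Q)+o(1)\\
&\ge\tau(NQ)-\theta\|Q\|_{3/2}-o(1)\\
&\ge\kappa\,\tau(M^2)-\eps/2-c\,\theta-o(1).
\end{align*}
Here $c$ depends only on $K$ and $T$, and not on $\|N\|$. For $\theta<\eps/(4c)$ this contradicts \eqref{eq:counter}, because $X\in[-1,1]^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Fix $0<\gamma\le1/12$, and call a vertex \emph{light} if its degree is below $\gamma^4d$. Suppose first that at least $\gamma m$ edges touch light vertices. Then $\sum_v\sqrt{d_v}\ge\gamma m/(\gamma^2\sqrt d)$, and \eqref{eq:shearer} gives a cut of size at least $m/2+m/\sqrt d$.

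Otherwise, the vertices that are not light induce a graph with at least $(1-\gamma)m$ edges and at most $2m/(\gamma^4d)$ vertices. Apply Theorem~\ref{thm:signed}(a) to it, with all signs equal to $-1$ and $\eps=\gamma^5$. For $d$ large in terms of $\gamma$, we obtain $x$ with
\[
H(x)\ge\bigl(\kappa(1-\gamma)-2\gamma\bigr)m/\sqrt d .
\]
Placing the light vertices at random gives a cut of expected size $m/2+H(x)/2$. Since $\gamma$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:upper}]
For $d=4^t-1$, de Caen, Mathon and Moorhouse~\cite{CMM} construct a distance-regular graph with intersection array $\{d,d-1,1;1,2,d\}$. The array shows that adjacent vertices have no common neighbor, and that the eigenvalues are $d$, $-1$ and $-1\pm\sqrt{d+1}$. In a $d$-regular graph with least eigenvalue $\mu$, every cut contains at most a $\frac12-\frac{\mu}{2d}$ fraction of the edges.
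\end{proof}

\paragraph{Remark.}
For fixed $\eps$, and ignoring numerical precision, the bound of Theorem~\ref{thm:signed} is attained in expectation by a polynomial-time algorithm. First solve the two convex programs in the proof of Lemma~\ref{lem:spec}. If either exceeds the bound derived there, hyperplane rounding already gives $\E x^\top Mx>n$. Otherwise delete vertices as in that proof. Then, for all positive integers $R,\Lambda\le d$, look for a symmetric $N$ with $\|N\|\le R$, $\max|N_{ij}|\le1/\Lambda$, row norms at most $1$, and $\|N-M_\Lambda\|_3\le\theta$. These constraints are convex. Run the walk on each $N$ found, round $X$ to signs independently, and keep the best result. Since $K$, $T$ and $\theta$ depend only on $\eps$, the proof above rules out a sequence of inputs on which this procedure fails.

\appendix
\section{Omitted Proofs from Section~\ref{sec:graphs}}\label{app}

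\begin{proof}[Proof of Lemma~\ref{lem:spec}]
Let $\delta=d^{-1/2}$, and let $\mathcal W$ be the set of matrices $W\succeq0$ with diagonal entries at most $1$. Given $W\in\mathcal W$, raise its diagonal to $1$ and apply hyperplane rounding. The hypothesis gives $\frac2\pi\sum_{i,j}M_{ij}\arcsin W_{ij}\le n$. Since $|\arcsin z-z|\le|z|^3$ on $[-1,1]$,
\begin{equation}\label{eq:hyper}
\tr(MW)\le2n+\sum_{i,j}|M_{ij}|\,|W_{ij}|^3 .
\end{equation}
We use this twice.

First apply it to $\delta^{1/3}W$. Since $\sum_{i,j}|M_{ij}|\le n/\delta$, we get $\max_{\mathcal W}\tr(MW)\le3\delta^{-1/3}n$. By SDP duality there is a nonnegative diagonal matrix $D\succeq M$ with $\tr D\le3\delta^{-1/3}n$.

Second, \eqref{eq:hyper} gives $\max_{\mathcal W}\bigl(\tr(MW)-\delta\tr W^2\bigr)\le2n$. This concave program is strictly feasible. By Lagrange duality there is a nonnegative diagonal matrix $D'$ with
\[
2n\ge\tr D'+\max_{W\succeq0}\Bigl(\tr\bigl((M-D')W\bigr)-\delta\tr W^2\Bigr)=\tr D'+\frac{\tr Z^2}{4\delta},
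\]
where $Z$ is the positive part of $M-D'$. Thus $M\preceq D'+Z$, with $\tr D'\le2n$ and $\tr Z^2\le8\delta n$.

Delete the vertices with $D_{ii}>\delta^{-1/2}$ or $D'_{ii}>2/\beta$. There are at most $(3\delta^{1/6}+\beta)n$ of them. For any set $U$ of remaining vertices, the principal submatrices satisfy
\[
M[U]\preceq\delta^{-1/2}I,\qquad M[U]\preceq(2/\beta)I+Z[U].
\]
By Weyl's monotonicity principle, the eigenvalues of $M[U]$ satisfy
\[
\sum_{\mu>4/\beta}\mu^3\le4\delta^{-1/2}\sum_{\mu>4/\beta}(\mu-2/\beta)^2\le4\delta^{-1/2}\tr Z^2\le32\,\delta^{1/2}n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:driver}]
We subtract from $M_\Lambda$ its projection onto the local matrices. To make this projection exact, we take limits along a nonprincipal ultrafilter $\omega$.

We use the following standard facts~\cite{AP,PX}. Bounded sequences of complex matrices, modulo those with $\lim_\omega\|\cdot\|_2=0$, form a von Neumann algebra $\mathcal M$ with trace $\lim_\omega\tau$. Its $L^p$ norms are $\lim_\omega\|\cdot\|_p$, and the completion $L^3(\mathcal M)$ embeds in $L^2(\mathcal M)$. The $\|\cdot\|_2$-closure in $\mathcal M$ of a unital $*$-subalgebra is a von Neumann subalgebra $\mathcal B$. Orthogonal projection in $L^2$ defines the conditional expectation $\mathcal E:\mathcal M\to\mathcal B$, which is a contraction in every $L^p$. We apply this to the subalgebra of local sequences.

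\emph{The projection is small.} For each fixed $\Lambda$, regard $M_\Lambda$ as an element of $\mathcal M$. For $\Lambda'>\Lambda$,
\[
\|M_{\Lambda'}-M_\Lambda\|_3^3=\|M_{\Lambda'}\|_3^3-\|M_\Lambda\|_3^3,\qquad\|M_{\Lambda'}\|_3\le K.
\]
So $M_\Lambda$ converges in $L^3(\mathcal M)$ to some $M_\infty$ as $\Lambda\to\infty$. If $S$ is local, then $\tau(MS)=o(1)$, because the entries of $M$ are $o(1)$. By \eqref{eq:tail}, this gives $\|\mathcal EM_\Lambda\|_2^2\le K^3/\Lambda$. Since $\mathcal EM_\Lambda$ also converges in $L^3$, we conclude that $\|\mathcal EM_\Lambda\|_3\to0$.

Take a bounded sequence representing $M_\Lambda-\mathcal EM_\Lambda$, and let $Y_\Lambda$ be the symmetric part of its real part. Transposition and complex conjugation preserve locality and the norms $\|\cdot\|_p$, and they fix $M_\Lambda$. Hence $Y_\Lambda$ is orthogonal to $\mathcal B$, and $\|Y_\Lambda-M_\Lambda\|_3\to0$.

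\emph{Correcting the row norms.} Let $P_\Lambda$ be diagonal with entries $1/\max\{1,|Y_\Lambda e_i|\}$. The rows of $P_\Lambda Y_\Lambda P_\Lambda$ have norm at most $1$. This matrix is still orthogonal to $\mathcal B$, since $P_\Lambda$ is local. As $|M_\Lambda e_i|\le1$,
\[
0\le1-(P_\Lambda)_{ii}\le\min\{1,\,|(Y_\Lambda-M_\Lambda)e_i|\},
\]
so $\|I-P_\Lambda\|_3\to0$. For any fixed $\Lambda_0$,
\[
\|(I-P_\Lambda)M_\infty\|_3\le\|M_\infty-M_{\Lambda_0}\|_3+\Lambda_0\|I-P_\Lambda\|_3 .
\]
The left side therefore tends to $0$, and $P_\Lambda Y_\Lambda P_\Lambda\to M_\infty$ in $L^3$. Fix one member $Y$ of this family with $\|Y-M_\infty\|_3<\theta$. Then $\|Y-M_k\|_3<\theta$ in $\mathcal M$ for every large integer $k$.

\emph{Removing large entries.} Fix such a $k$. Let $S$ consist of the entries of $Y$ of absolute value above $1/k$, with zeros elsewhere. Its rows have $\ell_1$ norm at most $k$, so it is local. Hence
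\[
\lim_\omega\frac1n\sum_{i,j}S_{ij}^2=\lim_\omega\tau(YS)=0,
\]
and the fraction of nonzero rows of $S$ tends to $0$ along $\omega$. Let $N$ be $Y$ with these rows and the corresponding columns set to zero. This changes $Y$ by a bounded matrix of vanishing relative rank, so it does not change the element of $\mathcal M$. It increases neither the operator norm nor the row norms.

Thus, for each large $k$, there are infinitely many indices of the sequence at which $\max|N_{ij}|\le1/k$ and $\|N-M_k\|_3\le\theta$. Choose one such index for each $k$, in increasing order and with $d\ge k$. This gives the required subsequence, with $\Lambda=k$.
\end{proof}

\end{document}
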